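# A Direct Proof of the Constant-Occupancy Guarantee for Fused-Lasso Deconvolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ebadat *et al.* estimate room occupancy by fused-lasso deconvolution. Their main guarantee says that a constant occupancy is estimated as constant, with a prescribed probability, once the regularization parameter exceeds a chi-square threshold. We prove it by one orthogonal decomposition and the expansion of one square, without duality, optimality conditions, or a formula for the minimizer. The threshold is unchanged, and the setting is that of the original proof: an invertible convolution matrix, white Gaussian noise, a factor 1/2 on the squared residual, and no sign constraint. The same argument covers the nonnegative estimator when the impulse response is nonnegative. Counterexamples show that the guarantee can fail without the factor 1/2 or, for the nonnegative estimator, without a sign condition. The companion bound on missed changes is false in general. We correct it, and recover the printed bounds under explicit restrictions on the parameters.**

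***Note to Practitioners*—A large regularization parameter suppresses false occupancy changes, but it also hides real ones. Before using the thresholds that quantify these effects, one should check how the solver scales the squared residual. If the solver enforces nonnegativity, one should also check the sign condition in Proposition 1, which involves only the identified model.**

***Index Terms*—Deconvolution, fused lasso, occupancy estimation, orthogonal projection.**

## I. Introduction

### A. Motivations and Objective

Ebadat, Bottegal, Varagnolo, Wahlberg, and Johansson [1] reconstruct the occupancy of a room from its CO₂ concentration by least squares with a penalty on the total variation. Their main guarantee [1, Prop. 4] controls the probability of reporting a change when none has occurred. Its proof introduces an auxiliary variable, derives a Lagrange dual, relates the signs of the primal and dual solutions, and solves a relaxation of the dual.

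Our objective is to prove this guarantee from the definition of a minimizer alone.

### B. Related Work

The deterministic core of the result is that a sufficiently large penalty forces a constant estimate. The existing derivations known to us fall into three categories.

The first is *duality-based*. It includes [1], which follows Tibshirani and Taylor [2], and the analysis of total variation denoising by Sardy and Monajemi [3].

The second is *subgradient-based*. First-order conditions give thresholds for the generalized lasso [4], for denoising [5], and for total variation regression [6]. The closest result is the general theorem of Bungert and Burger [7, Th. 2.14]. In the present setting, their proof takes the best constant fit, builds a subgradient from its residual, verifies it by orthogonal projection, and invokes an optimality theorem. A further argument excludes other minimizers. The resulting threshold is a supremum, which must still be evaluated to obtain the bound in [1].

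The third is *reduction-based*. One completes the difference matrix to an invertible matrix, changes variables, and eliminates the unpenalized variable by regression [2, Sec. 3]. One then applies the criterion for a lasso solution to vanish, and identifies the reduced design matrix with the pseudoinverse used in [1]. That criterion is an instance of Meyer's lemma [8], [9, Th. 4]. Its sufficiency follows by expanding a square and applying Hölder's inequality, as in the basic inequality for the lasso [10, Ch. 6].

We borrow the projection from [2] and [7], and the expansion from this last argument. Neither these tools nor the deterministic threshold are new.

### C. Statement of Contributions

The simplification is to compare *each candidate signal with its own projection onto the constants*. The component removed by this projection is expressed directly by the pseudoinverse in the statement of the guarantee. A single identity then rules out every nonconstant candidate. There is no dual or reduced problem to derive, no constant fit to compute, and no optimality certificate to verify. The complete proof is the first one in the Appendix.

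Since the comparison only needs the projected signal to be feasible, it also handles the nonnegativity constraint under a sign condition on the model. The proof in [1] leaves this constraint out.

The remaining results are not needed for that proof. They show that the two propositions of [1], read literally, do not hold for all parameter values, and they give a corrected missed-change bound and parameter ranges in which the printed bounds are valid.

### D. Structure of the Manuscript

Section II fixes the model. Section III states the main guarantee and the missed-change bound. Section IV examines the formulation printed in [1], and Section V concludes. The Appendix contains all proofs.

## II. Problem Definition and Methodology

On a window of $N\ge2$ samples, the data are

$$c=Go+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I). \tag{1}$$

The occupancy $o$ has nonnegative integer entries. The matrix $G\in\mathbb R^{N\times N}$ is lower triangular and Toeplitz, and its first column is the impulse response $g_1,g_2,\dots$. As in [1], we assume $g_1\ne0$, so that $G$ is invertible.

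Let $\Delta\in\mathbb R^{(N-1)\times N}$ be given by $(\Delta x)_i=x_{i+1}-x_i$. We write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. For $\lambda>0$ and a nonempty closed convex set $\mathcal X$, define

$$J(x):=\tfrac12\|c-Gx\|^2+\lambda\|\Delta x\|_1,\qquad x^\star:=\arg\min_{x\in\mathcal X}J(x). \tag{2}$$

The estimate $\widehat o$ is the entrywise rounding of $x^\star$, so it is constant whenever $x^\star$ is.

For $\alpha\in(0,1)$, let $\chi_\alpha^{-1}(N)$ be the $\alpha$-quantile of the chi-square distribution with $N$ degrees of freedom, and put $r:=\sqrt{\chi_\alpha^{-1}(N)}$. By definition,

$$\mathbb P(\|\varepsilon\|\le\sigma r)=\alpha. \tag{3}$$

Two formulations appear in [1]. The proof there uses the cost (2), see [1, eq. (36)], and its Lagrangian has no multiplier for $x\ge0$. The theorem established in [1] therefore concerns (2) with $\mathcal X=\mathbb R^N$. The estimator is first introduced, in [1, eq. (19)], on $\mathbb R_+^N$ and without the factor $1/2$. We call the cost without this factor the *printed cost*. Using it amounts to replacing $\lambda$ by $\lambda/2$ in (2).

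## III. Characterization of the Estimator

We begin with the main guarantee. The case $\mathcal X=\mathbb R^N$ is [1, Prop. 4].

*Proposition 1:* Let $V^T:=(\Delta G^{-1})^\dagger$, where $\dagger$ is the Moore–Penrose pseudoinverse, and let $v$ be the largest norm of a row of $V$. Suppose that $o$ is constant and that either

- $\mathcal X=\mathbb R^N$, or
- $\mathcal X=\mathbb R^N_+$ and $G^TG\mathbf 1\ge0$ entrywise.

Then $x^\star$ is constant whenever $\|V\varepsilon\|_\infty<\lambda$. In particular, $\widehat o$ is constant with probability at least $\alpha$ if

$$\lambda^2>\sigma^2\chi_\alpha^{-1}(N)\,v^2. \tag{4}$$

The sign condition $G^TG\mathbf 1\ge0$ holds for every nonnegative impulse response.

We next consider missed changes when the initial occupancy $o_1$ is known. Let $\bar\Delta$ be $\Delta$ without its first column, and let $\bar H$ be $G$ without its first row and column. (The definition of $\bar H$ is left implicit in [1].) Put $\bar V^T:=\bar H\bar\Delta^{-1}$, and let $\bar v$ be the largest norm of a row of $\bar V$. Since $\bar V$ is upper triangular and Toeplitz, $\bar v$ is the norm of its first row.

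*Proposition 2:* Let $\mathcal X$ be $\{x\in\mathbb R^N:x_1=o_1\}$ or its intersection with $\mathbb R_+^N$, and let $\rho:=\|\Delta o\|_1$. Then $x^\star=o_1\mathbf 1$ with probability at least $\alpha$ if

$$\lambda>\rho\bar v^2+\sigma r\bar v. \tag{5}$$

For a single unit change, that is, $\rho=1$, the condition stated in [1, Prop. 5] is instead

$$\lambda^2>\sigma^2r^2\bar v^2+(1+o_1^2)\bar v^4. \tag{6}$$

The square of (5) has the cross term $2\sigma r\bar v^3$ where (6) has $o_1^2\bar v^4$. Cross terms are lost in [1, eq. (58)], which bounds the squared norm of a sum by the sum of the squared norms.

## IV. Accounting for the Printed Formulation

### A. Ranges in Which the Printed Bounds Hold

For long windows, the slack in the chi-square quantile compensates for both the factor $1/2$ and the cross term.

*Proposition 3:* Let $\tau:=\sqrt{2\log\big((N-1)/(1-\alpha)\big)}$. The rounded estimate $\widehat o$ is constant with probability at least $\alpha$ in each of the following cases.

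1. The assumptions of Proposition 1 and the bound (4) hold, the printed cost is used, and $r^2\ge4\tau^2$.
2. The set $\mathcal X$ is as in Proposition 2, $\rho=1$, the bound (6) holds, the cost (2) is used, and $r^2\ge\frac43\tau^2$.
3. The set $\mathcal X$ is as in Proposition 2, $\rho=1$, the bound (6) holds, the printed cost is used, $o_1\ge1$, and $r^2\ge8\tau^2$.

*Remark 4:* The experiments in [1] suggest a window of about five days at five-minute sampling, that is, $N=1440$. For this $N$ and $\alpha\ge1/2$, Chebyshev's inequality gives $r^2>1360$. All three conditions on $r$ then hold for $1/2\le\alpha\le1-10^{-33}$.

### B. Limits of the Printed Bounds

Some restrictions are unavoidable, even after rounding.

*Proposition 5:* For $N=2$, each of the following settings has an instance in which $\widehat o$ is constant with probability less than $\alpha$.

1. The assumptions of Proposition 1 and the bound (4) hold, but the printed cost is used.
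2. The occupancy is constant, (4) holds, and $\mathcal X=\mathbb R_+^N$, but the sign condition fails.
3. The set $\mathcal X$ is as in Proposition 2, $\rho=1$, and (6) holds, with either cost.

## V. Conclusion

The constant-occupancy guarantee established in [1] follows from one comparison: above the threshold, every nonconstant signal costs more than its projection onto the constants. The comparison remains available for the nonnegative estimator when $G^TG\mathbf 1\ge0$. When the initial occupancy is known, the same expansion gives a corrected bound on missed changes.

## Appendix

### Proof of Proposition 1

The kernel of $B:=\Delta G^{-1}$ is spanned by $a:=G\mathbf 1$, so $V^TB=B^\dagger B$ is the orthogonal projector onto $a^\perp$. For any $x\in\mathcal X$, the orthogonal decomposition of $Gx$ is therefore

$$Gx=ta+u,\qquad t=\frac{a^TGx}{\|a\|^2},\qquad u=V^T\Delta x\perp a.$$

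The constant signal $t\mathbf 1$ lies in $\mathcal X$: in the nonnegative case, $a^TGx=(G^TG\mathbf 1)^Tx\ge0$. Its residual is $c-ta=\varepsilon+(o_1-t)a$, and the residual of $x$ is this vector minus $u$. Expanding the square and using $u\perp a$,

$$J(x)-J(t\mathbf 1)=\tfrac12\|u\|^2-(V\varepsilon)^T\Delta x+\lambda\|\Delta x\|_1\ \ge\ \big(\lambda-\|V\varepsilon\|_\infty\big)\|\Delta x\|_1.$$

Hence, if $\|V\varepsilon\|_\infty<\lambda$, no nonconstant $x$ is a minimizer. By Cauchy–Schwarz, (3), and (4), we have $\|V\varepsilon\|_\infty\le v\|\varepsilon\|\le v\sigma r<\lambda$ with probability at least $\alpha$. ∎

### Proof of Proposition 2

If $x_1=o_1$, then $x-o_1\mathbf 1=(0,\bar\Delta^{-1}\Delta x)$, and so $G(x-o_1\mathbf 1)=(0,\bar V^T\Delta x)$. Applying this to both $x\in\mathcal X$ and $o$ gives

$$c-Gx=(\varepsilon_1,\;y-\bar V^T\Delta x),\qquad y:=\bar V^T\Delta o+\bar\varepsilon,$$

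where $\bar\varepsilon:=(\varepsilon_2,\dots,\varepsilon_N)$. Thus, with $z:=\Delta x$,

$$J(x)-J(o_1\mathbf 1)=\tfrac12\|\bar V^Tz\|^2-y^T\bar V^Tz+\lambda\|z\|_1. \tag{7}$$

The triangle inequality gives $\|\bar V^Tz\|\le\bar v\|z\|_1$ and $\|y\|\le\rho\bar v+\|\varepsilon\|$. The right-hand side of (7) is therefore at least

$$\big(\lambda-\rho\bar v^2-\bar v\|\varepsilon\|\big)\|z\|_1.$$

By (3) and (5), the factor in parentheses is positive with probability at least $\alpha$. In that event, $o_1\mathbf 1\in\mathcal X$ is the only minimizer. ∎

### Proof of Proposition 3

We use the union bound behind the universal threshold of Donoho and Johnstone [11]. A standard Gaussian variable $Z$ satisfies $\mathbb P(|Z|>\tau)\le e^{-\tau^2/2}=(1-\alpha)/(N-1)$. Summing over the $N-1$ rows, each of the events

$$\|V\varepsilon\|_\infty\le\sigma\tau v,\qquad\qquad \|\bar V\bar\varepsilon\|_\infty\le\sigma\tau\bar v \tag{8}$$

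has probability at least $\alpha$.

*Case 1:* On the first event, $\|V\varepsilon\|_\infty\le\sigma rv/2<\lambda/2$. Proposition 1 applies with $\lambda/2$ in place of $\lambda$.

*Cases 2 and 3:* Let $\mu$ be the effective weight of the penalty in (2), so that $\mu=\lambda$ in case 2 and $\mu=\lambda/2$ in case 3. By (6) and Cauchy–Schwarz, we have, respectively,

$$\frac{\mu}{\bar v}>\sqrt{\bar v^2+\sigma^2r^2}\ge\frac{\bar v}{2}+\frac{\sqrt3\,\sigma r}{2},
\qquad
\frac{\mu}{\bar v}>\frac12\sqrt{2\bar v^2+\sigma^2r^2}\ge\frac{\bar v}{2}+\frac{\sigma r}{\sqrt8}.$$

In both cases,

$$\mu-\sigma\tau\bar v>\bar v^2/2. \tag{9}$$

Put $z:=\Delta x^\star$ and $u:=\bar V^Tz$. The points $(1-s)o_1\mathbf 1+sx^\star$, with $0\le s\le1$, lie in $\mathcal X$. By (7), their cost is, up to an additive constant,

$$\tfrac12s^2\|u\|^2-s\,y^Tu+s\mu\|z\|_1.$$

This is smallest at $s=1$, so its derivative there is nonpositive. Since $\|\bar V^T\Delta o\|\le\bar v$, on the second event in (8) we obtain

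$$\mu\|z\|_1\le y^Tu-\|u\|^2\le\sigma\tau\bar v\|z\|_1+\bar v\|u\|-\|u\|^2\le\sigma\tau\bar v\|z\|_1+\frac{\bar v^2}{4}.$$

With (9), this gives $\|z\|_1<1/2$. Every entry of $x^\star$ is then at distance less than $1/2$ from the integer $o_1$, so $\widehat o=o_1\mathbf 1$. ∎

### Proof of Proposition 5

For $N=2$ we have $1-\alpha=e^{-r^2/2}$. Write $Q(s):=\mathbb P(Z>s)$ for a standard Gaussian $Z$.

*Case 1:* Take $G=I$, $o=(100,100)$, $r=2$, $\sigma=10\sqrt2$, and $\lambda=21$. Then $v=1/\sqrt2$ and $\sigma rv=20$, so (4) holds.

The minimizer of the printed cost on $\mathbb R^2$ keeps the mean of $c$ and soft-thresholds the difference $c_2-c_1\sim\mathcal N(0,20^2)$ at $21$. Its entries differ by more than $1$, and hence round differently, with probability $2Q(1.1)>0.27$. They lie between $c_1$ and $c_2$, so the same point is the minimizer on $\mathbb R^2_+$ except with probability at most $2Q(7)<0.01$. On either set, $\widehat o$ is nonconstant with probability greater than $0.26>e^{-2}$.

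*Case 2:* Take $g_1=1$, $g_2=-101$, $o=0$, $r=2$, $\sigma=100$, and $\lambda=2$. Then $\Delta G^{-1}=(100,1)$ and $v<1/100$, so (4) holds.

If $\varepsilon_1\le0$ and $\varepsilon_2>3$, the gradient of $J$ at $(0,\varepsilon_2-2)$ is $(200-\varepsilon_1,0)$. By convexity, this point minimizes $J$ on $\mathbb R_+^2$, and its rounding is nonconstant. The event has probability $Q(0.03)/2>0.24>e^{-2}$.

*Case 3:* Take $G=I$, $o=(0,1)$, $r^2=46$, $\sigma=1/4$, and $\lambda=2$. Then $\bar v=1$, and (6) reads $4>46/16+1$.

If $\varepsilon_2>3/2$, the minimizer is $(0,\varepsilon_2-1)$ for the cost (2) and $(0,\varepsilon_2)$ for the printed cost. Neither rounds to a constant. The event has probability $Q(6)>9\cdot10^{-10}>e^{-23}$. ∎

## References

[1] A. Ebadat, G. Bottegal, D. Varagnolo, B. Wahlberg, and K. H. Johansson, "Regularized deconvolution-based approaches for estimating room occupancies," *IEEE Trans. Autom. Sci. Eng.*, 2015, doi: 10.1109/TASE.2015.2471305.

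[2] R. J. Tibshirani and J. Taylor, "The solution path of the generalized lasso," *Ann. Statist.*, vol. 39, no. 3, pp. 1335–1371, 2011.

[3] S. Sardy and H. Monajemi, "Threshold selection for total variation denoising," arXiv:1605.01438, 2016.

[4] C. Giacobino, S. Sardy, J. Diaz Rodriguez, and N. Hengartner, "Quantile universal threshold for model selection," arXiv:1511.05433, 2015.

[5] C.-A. Deledalle, N. Papadakis, J. Salmon, and S. Vaiter, "Characterizing the maximum parameter of the total-variation denoising through the pseudo-inverse of the divergence," arXiv:1612.03080, 2016.

[6] H. Cherkaoui, J. Sulam, and T. Moreau, "Learning to solve TV regularized problems with unrolled algorithms," arXiv:2010.09545, 2020, App. D.

[7] L. Bungert and M. Burger, "Solution paths of variational regularization methods for inverse problems," *Inverse Problems*, vol. 35, 2019, arXiv:1808.01783.

[8] Y. Meyer, *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*. Providence, RI, USA: Amer. Math. Soc., 2001.

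[9] M. Benning and M. Burger, "Ground states and singular vectors of convex variational regularization methods," arXiv:1211.2057, 2012.

[10] P. Bühlmann and S. van de Geer, *Statistics for High-Dimensional Data*. Berlin, Germany: Springer, 2011.

[11] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, no. 3, pp. 425–455, 1994.
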